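# Minimax Rates for Nonparametric Jackknife IV Estimation over Arbitrary Classes and Instrument Strengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonparametric jackknife instrumental variable estimator (npJIVE) of Bibaut, Kallus and Lal solves a conditional moment restriction using $K$ instrument cells of $n$ units each, $N=nK$ in all. Their bound on its mean squared moment violation involves a within-cell critical radius, which we remove. For classes with entropy exponent $p<2$, the rate improves from $(Nn)^{-1/(2+p)}$ to $\min\{n^{-1},N^{-2/(2+p)}\}+(Nn)^{-1/2}$, and this is minimax. We then take any bounded class containing two functions that cross. At each instrument strength we determine its minimax risk up to logarithms, wherever that risk is below the $1/n$ bias of two-stage least squares. A sieved npJIVE attains the rate without knowing the strength. As an application, we find the exact threshold for learning a nonparametric surrogate index from many weak experiments.

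## 1 Introduction

In nonparametric instrumental variable (NPIV) regression we observe an instrument $A$, a treatment $S$ and an outcome $Y$, and we look for a function $h$ with
$$\mathbb E[Y-h(S)\mid A]=0 \tag{1}$$
(Newey and Powell, 2003). With many weak IVs, $A$ indexes $K$ cells of only $n$ units each. Squared cell means then have bias of order $1/n$, however large $N=nK$ is. The jackknife removes this bias in linear models (Angrist et al., 1999).

Bibaut, Kallus and Lal (2024), henceforth BKL, carried the jackknife over to a general class $\mathcal H$. Their Theorem 1 bounds the mean squared violation of (1) by $O(\lambda+\delta_N\delta_n)$. Here $\lambda$ is a regularization level, $\delta_N$ is the largest of four full-sample critical radii, and $\delta_n$ is a single-cell radius that must satisfy $\log K=o(n\delta_n^2)$. Van der Laan et al. (2025) give further guarantees for npJIVE, allow unequal cells, and build an efficiency theory for linear functionals.

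The case $n=2$ parallels double sampling in reinforcement learning (Baird, 1995). There, Duan et al. (2021) bound the error by a global Rademacher complexity. They also prove a lower bound of the form $\sqrt K/N$ for one two-element class under single sampling. In linear IV, the concentration parameter must outgrow $\sqrt K$ (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Minimax theory for NPIV has mainly treated the strong norm under spectral assumptions on the first stage (Chen and Reiss, 2011; Meunier et al., 2024; arXiv:2612.39251). We know of no matching upper and lower bounds for general classes with many small cells.

Our results are arranged as follows.

1. In Section 2, we remove $\delta_n$ from the guarantee for npJIVE. The new bound allows misspecification and, for convex classes, holds at every stationary point.
2. In Section 3, we characterize the minimax risk class by class, as a function of $K$, $n$ and instrument strength. One estimator attains it at all strengths. For smoothness classes the bounds match up to constants.
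3. In Section 4, we deduce how many weak experiments a surrogate index needs.

Two limits should be noted. Where the risk exceeds $1/n$, we characterize it only at unrestricted strength, and only for estimators that lie in $\mathcal H$ up to an intercept. Also, our adaptive estimator searches over nets and need not be computationally efficient.

## 2 The npJIVE Estimator without a Within-Cell Radius

Let $K,n\ge2$. Units are independent, and identically distributed within each cell. We assume $\|h\|_\infty\le1$ on $\mathcal H$ and $|Y|\le2$; the wider range for $Y$ leaves room for noise in the lower bounds. Suprema and selections are assumed measurable. The constants $c,C>0$ are universal and may change between lines.

Take $A$ uniform on $[K]$ and write $Tf(a)=\mathbb E[f\mid A=a]$ and $\|f\|^2=\mathbb Ef^2$. On $\mathbb R^K$ we use $\langle u,u'\rangle=K^{-1}\sum_au_au'_a$ and its norm. With $f_h=h(S)-Y$, the loss is
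$$L(h)=\|Tf_h\|^2 .$$
If $h_0$ solves (1), this is the squared weak norm $\|T(h-h_0)\|^2$.

Split each cell into folds of sizes $n_0=\lfloor n/2\rfloor$ and $n_1=\lceil n/2\rceil$. Let $\widehat T_vf(a)$ be the mean of $f$ over fold $v$ of cell $a$, and let $\|\cdot\|_N$ be the empirical norm. BKL's npJIVE minimizes over $\mathcal H$ the objective
$$\widehat R(h)+\lambda\|h\|_N^2,\qquad \widehat R(h)=\tfrac12\langle\widehat T_0f_h,\widehat T_1f_h\rangle .$$

This quadratic can be indefinite, so we do not insist on global minimizers. Call $\widehat h\in\mathcal H$ an *$\eta$-solution* if either of the following holds:

- its objective is within $\eta$ of the infimum;
- $\mathcal H$ is convex, and the derivative of the objective at $\widehat h$ in every direction $h-\widehat h$, $h\in\mathcal H$, is at least $-\eta$.

### 2.1 Analysis of the estimator

For independent uniform signs $\sigma_i$, define
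$$\omega_N(\delta)=\mathbb E\sup_{g\in\mathcal H-\mathcal H,\ \|g\|\le\delta}\Big|\frac1N\sum_{i=1}^N\sigma_ig(S_i)\Big|,\qquad \mathfrak R_m=\sup_{s_1,\dots,s_m}\mathbb E\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\sigma_ih(s_i).$$
The Gaussian width $w(F)$ of a finite subset of a Hilbert space is the expected maximum of the isonormal Gaussian process over $F$.

**Theorem 1.** *Fix $x\ge1$, $\delta\ge0$ and a finite $\delta$-net $F\subseteq\mathcal H$ for $\|\cdot\|$. Put*
$$\rho=\min\Big\{\delta^2+\omega_N(\delta)+\frac{\log|F|}N+\frac{\sqrt K}{N}\big(w(F)+\sqrt x\big),\ \ \frac1n+\mathfrak R_N^2\Big\}+\frac xN .$$
*With probability at least $1-Ce^{-x}$, the following hold.*

*(a) Every $\eta$-solution satisfies $L(\widehat h)\le C\{\inf_{\mathcal H}L+\lambda+\eta+\rho\}$.*

*(b) Suppose $\mathcal H$ is convex and contains a solution of (1), and $\rho\le\lambda\le1$. If $\widehat h$ is an exact minimizer and $h_\lambda$ minimizes $\frac12L(h)+\lambda\|h\|^2$ over $\mathcal H$, then $\|\widehat h-h_\lambda\|^2\le C\sqrt{\rho/\lambda}$.*

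The net is used only in the analysis. Suppose $\delta=\delta_N\ge\sqrt{x/N}$ is critical, meaning $\omega_N(\delta)\le\delta^2$ and $\log|F|\le N\delta^2$. Since $w(F)\le\sqrt{2\log|F|}$, we get $\rho\le C(\delta_N^2+\delta_N/\sqrt n)$. For fixed $x$ and bounded width, the second term drops to $\sqrt K/N=(Nn)^{-1/2}$. No relation between $K$ and $n$ is required.

Part (b) adds a rate to the strong-norm statement. It gives consistency for the minimum-norm solution whenever $\rho=o(\lambda)$ and the regularization bias vanishes.

## 3 Minimax Rates and Adaptation to Instrument Strength

We measure strength by the maximal correlation between $A$ and $S$.

**Definition 1 (Strength).** For $\tau\in(0,1]$, let $\mathcal P_\tau$ be the set of laws under which some $h_0\in\mathcal H$ solves (1) and
$$\operatorname{Var}(Tg(A))\le\tau^2\operatorname{Var}(g(S))\quad\text{for all square-integrable }g .$$

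Thus $\tau^2$ bounds every first-stage $R^2$, and $\mathcal P_1$ leaves the first stage unrestricted, as BKL do. Let
$$M_\tau=\inf_{\widehat h}\sup_{\mathcal P_\tau}\mathbb EL(\widehat h),$$
where $\widehat h$ may be any randomized, function-valued estimator. Let $M^{\rm prop}$ be the same quantity for $\tau=1$ and estimators with values in $\mathcal H+\mathbb R$.

### 3.1 The sieved npJIVE

Let $\mathcal E(\delta)$ be the supremum, over probability measures $Q$, of the log-size of a smallest $\delta$-net of $\mathcal H$ in $L_2(Q)$. Define
$$\operatorname{pen}(\delta)=\frac{\mathcal E(\delta)}N+\frac{\sqrt K}N\Big(1+\int_0^2\sqrt{\mathcal E(t\vee\delta)}\,dt\Big).$$
For integers $0\le m\le1+\log_2N$, set $\rho_m=2^m\sqrt K/N$. Let $\delta^{(m)}$ be the smallest power of two in $[1/N,2]$ with $\operatorname{pen}(\delta^{(m)})\le\rho_m$. One exists because $\mathcal E(2)=0$.

The estimator combines empirical nets (as in Rakhlin et al., 2017) with penalized selection (Barron et al., 1999).

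1. If $n\ge3$, reserve $\lfloor n/3\rfloor$ units per cell as a pilot sample. If $n=2$, reserve each cell by a fair coin flip and take the first units of the reserved cells as the pilot. The unreserved data form the main sample.
2. Let $F_m$ be a smallest $\delta^{(m)}$-net of $\mathcal H$ in the pilot's empirical norm.
3. For $h\in F_m$, let $\widetilde h$ be $h$ plus the main-sample mean of $Y-h(S)$. Return the $\widetilde h$ minimizing $2\widehat R(\widetilde h)+C_1\rho_m$ over $m$ and $h\in F_m$.

Here $\widehat R$ uses the main sample and $C_1$ is a large universal constant. If either sample is empty, return any element of $\mathcal H$.

**Theorem 2.** *For every $\tau$ and every law in $\mathcal P_\tau$, the sieved npJIVE satisfies*
$$\mathbb EL(\widehat h)\le C\inf_{0<\delta\le2}\{\tau^2\delta^2+\operatorname{pen}(\delta)\}.$$

### 3.2 The minimax rate of a given class

The fat-shattering dimension $d_\epsilon$ is the supremum of those $d$ for which there are points $s_i$ and levels $r_i$, $i\le d$, with the following property. For each $\sigma\in\{\pm1\}^d$, some $h\in\mathcal H$ has $\sigma_i(h(s_i)-r_i)\ge\epsilon$ for all $i$. Set
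$$\Psi_\tau=\frac{\sqrt K}N+\sup_{0<\epsilon\le1}\min\Big\{\tau^2\epsilon^2,\ \frac1n,\ \frac{d_\epsilon+\epsilon\sqrt{Kd_\epsilon}}N\Big\}.$$

**Assumption 1 (Crossing).** There are $\kappa\in(0,1/2]$ and $h,h'\in\mathcal H$ such that $h-h'\ge2\kappa$ at one point and $h-h'\le-2\kappa$ at another.

This holds whenever $d_\kappa\ge2$. It excludes classes such as the constants, whose risk is $O(1/N)$.

**Theorem 3.** *Under Assumption 1, for $\sqrt K/N\le\tau^2\le1$,*
$$\frac{c\kappa^2\,\Psi_\tau}{\log^2N}\ \le\ M_\tau\wedge\frac1n\ \le\ C\,\Psi_\tau\log^{3/2}N .$$
*If $\Psi_\tau<1/n$, the right-hand side bounds the risk of the sieved npJIVE.*

The term $d_\epsilon/N$ would be paid even with a known first stage. The term $\epsilon\sqrt{Kd_\epsilon}/N$ is the cost of learning the first stage from small cells. If $n$ is bounded and every $d_\epsilon$ is finite, the truncation at $1/n$ is inactive for large $K$. Section 4 treats $\tau^2<\sqrt K/N$.

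With large cells, one more term completes the picture.

**Theorem 4.** *Under Assumption 1, for all $K,n\ge2$,*
$$c\kappa^2\Big(\frac{\Psi_1}{\log^2N}+\frac{\mathfrak R_N^2}{\log N}\Big)\le M^{\rm prop}\le C\big(\Psi_1\log^{3/2}N+\mathfrak R_N^2\big).$$

### 3.3 Smoothness classes

**Corollary 1.** *Let $\mathcal H$ be convex, with $\mathcal E(\epsilon)\lesssim\epsilon^{-p}\lesssim d_\epsilon$ for small $\epsilon$, where $p>0$ and $p\ne2$. Let $\tau^2\ge\sqrt K/N$ and $N_\tau=N\tau^2\min(1,n\tau^2)$. With constants depending only on $\mathcal H$,*
$$M_\tau\wedge\frac1n\asymp\Big(\frac{\sqrt K}N+\tau^2N_\tau^{-2/(2+p)}\Big)\wedge\frac1n,$$
$$M^{\rm prop}\asymp\min\Big\{\frac1n,\,N^{-2/(2+p)}\Big\}+\frac{\sqrt K}N+N^{-2/p}.$$
*If $p<2$, then $M_1\asymp M^{\rm prop}$, and npJIVE with $\lambda,\eta\le\sqrt K/N$ attains this rate.*

Hölder balls of smoothness $s$ on $[0,1]^D$ qualify, with $p=D/s$. For $p<2$, the usual critical radii turn BKL's bound into $(Nn)^{-1/(2+p)}$. The corollary improves on this by a power of $K$, for every $n$. For fixed $n$, the improvement is from $N^{-1/(2+p)}$ to $N^{-1/2}$.

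## 4 An Application: How Many Weak Experiments Does a Surrogate Index Need?

In BKL's application, cells are arms of past experiments, $S$ holds short-term metrics, and $Y$ is a long-term outcome. Then $L(h)$ is the mean squared error of the index $h(S)$ for the long-term arm means.

This loss also controls new treatments. Suppose a new treatment obeys the same structural relation and has surrogate law $K^{-1}\sum_aq_a\,\mathrm{Law}(S\mid A=a)$. By Cauchy–Schwarz, the index predicts its long-term mean with squared bias at most $\|q\|^2L(h)$.

Ignoring the surrogates and reporting the grand mean of $Y$ has risk at most $\tau^2+4/N$. It is therefore natural to ask when an index can achieve $o(\tau^2)$.

**Corollary 2.** *Fix $\mathcal H$ satisfying Assumption 1. For every $\tau$,*
$$M_\tau\ge c\kappa^2\min\{\tau^2,\sqrt K/N\}. \tag{2}$$
*Consider any sequence $(K,n,\tau)$. If every $d_\epsilon$ is finite, then $M_\tau=o(\tau^2)$ if and only if $n\tau^2\sqrt K\to\infty$. If some $d_\epsilon$ is infinite and $n\tau^2$ is bounded, then $M_\tau/\tau^2$ stays bounded away from zero.*

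So the linear-IV threshold $K\gg(n\tau^2)^{-2}$ also governs every crossing class with finite fat-shattering dimensions.

## A Proof of Theorem 1

### A.1 Maximal inequalities

We use symmetrization, contraction, and the inequalities of Hoeffding, McDiarmid and Dudley freely (Wainwright, 2019). We also need three further facts.

**(T) Talagrand's inequality** (Klein and Rio, 2005). Let $Z$ be the supremum of the absolute values of a family of sums of independent centered terms. Suppose the terms are bounded by $B$ and each sum has variance at most $v$. Then $Z\le C(\mathbb EZ+\sqrt{vy}+By)$ with probability at least $1-e^{-y}$.

**(G) Generic chaining.** Let $I$ be a finite subset of a Hilbert space. Suppose $\mathbb P(|X_t-X_{t'}|>\alpha\|t-t'\|\sqrt y+\beta y)\le2e^{-y}$ for all $t,t'\in I$ and $y>0$. Then for $x\ge1$, with probability at least $1-e^{-x}$,
$$\max_{t,t'}|X_t-X_{t'}|\le C\alpha\{w(I)+\operatorname{diam}(I)\sqrt x\}+C\beta(\log|I|+x).$$
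This is Theorem 3.5 of Dirksen (2015), with a discrete metric for the exponential part, combined with the majorizing measure theorem (Talagrand, 2014).

**(R) Replication.** The sequence $\Gamma_m=m\mathfrak R_m$ is nondecreasing and subadditive. For integers $m_i\ge0$,
$$\mathbb E\sup_h\sum_i\sigma_i\sqrt{m_i}\,h(s_i)\le\sqrt2\,\Gamma_{\sum_im_i}.$$
To see this, repeat $s_i$ exactly $m_i$ times. A sum of $m_i$ signs is symmetric, with mean absolute value at least $\sqrt{m_i/2}$ by Khintchine's inequality. Now apply Jensen's inequality and contraction.

Write $W_v=\widehat T_v-T$. Since $n_v\ge n/3$, Hoeffding's lemma gives, for fixed $u\in\mathbb R^K$ and $|f|\le8$,
$$\mathbb E\exp(t\langle u,W_vf\rangle)\le\exp(Ct^2\|u\|^2/N). \tag{3}$$

### A.2 The cross-fold term

**Lemma 1.** *If $|f|,|g|\le8$ and $|t|\le cN$, then*
$$\log\mathbb E\exp(t\langle W_0f,W_1g\rangle)\le Ct^2K\|g\|^2/N^2 .$$
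*The same holds with the folds exchanged.*

*Proof.* Apply (3) conditionally on fold 1. The expectation is at most $\prod_a\mathbb E\exp\{\theta n_1(W_1g(a))^2\}$, with $\theta\le Ct^2/N^2$.

Let $V_a\le64$ be the mean of $g^2$ over fold 1 of cell $a$. For $\theta\le2^{-10}$, symmetrization bounds the $a$th factor by
$$\mathbb E\exp\Big\{\frac{4\theta}{n_1}\Big(\sum_i\sigma_ig_i\Big)^2\Big\}\le\mathbb E(1-8\theta V_a)^{-1/2}\le1+8\theta\,\mathbb E[g^2\mid A=a].$$
The first inequality holds because $n_1^{-1/2}\sum_i\sigma_ig_i$ is conditionally sub-Gaussian with variance proxy $V_a$. Multiplying over $a$ gives at most $\exp(8\theta K\|g\|^2)$. ∎

### A.3 Difference between empirical and population risks

Define the bilinear form
$$\begin{aligned}\Delta(f,f')&=\langle\widehat T_0f,\widehat T_1f'\rangle-\langle Tf,Tf'\rangle\\&=\langle W_0f,Tf'\rangle+\langle Tf,W_1f'\rangle+\langle W_0f,W_1f'\rangle .\end{aligned} \tag{4}$$

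**Lemma 2.** *With probability at least $1-Ce^{-x}$, for all $h,h'\in\mathcal H$,*
$$|\Delta(f_h,f_{h'})|\le C\sqrt\rho\,\big(\sqrt{L(h)}+\sqrt{L(h')}\big)+C\rho .$$
*This remains true if $\mathcal H$ is only bounded by 4.*

*Proof.* Both entries of the minimum defining $\rho$ are deterministic, so we may treat them separately. Steps 1 and 2 handle the first entry, with $y=x+2\log|F|$. Step 3 handles the second.

*Step 1: points of the net.* For $h,h'\in F$, inequality (3) and a union bound control the first two terms of (4) by $C\sqrt{y/N}\,(\sqrt{L(h)}+\sqrt{L(h')})$.

The increment of the third term between $(h_1,h_1')$ and $(h_2,h_2')$ is
$$\langle W_0(h_1-h_2),W_1f_{h_1'}\rangle+\langle W_0f_{h_2},W_1(h_1'-h_2')\rangle .$$
Lemma 1, Cauchy–Schwarz and Chernoff's bound verify (G) on $F\times F\subset L_2\oplus L_2$, with $\alpha=C\sqrt K/N$ and $\beta=C/N$. This set has width $2w(F)$ and bounded diameter. Lemma 1 also bounds the value at one fixed pair by $C(\sqrt{Kx}+x)/N$. So the third term is at most $C\rho$ in absolute value throughout $F\times F$.

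*Step 2: remainders.* Let $G=\{g\in\mathcal H-\mathcal H:\|g\|\le\delta\}$. Fix $u$ and $f$, both bounded by 6, and consider
$$\sup_G|\langle u,W_vg\rangle|,\qquad\sup_G|\langle W_vf,Tg\rangle|,\qquad\sup_G\big|\|g\|_N^2-\|g\|^2\big|. \tag{5}$$

By symmetrization and contraction, each has mean at most $C\omega_N(\delta)$. For the second, we also use Jensen's inequality to replace $Tg(A_i)=\mathbb Eg(S_i)$ by $g(S_i)$. In each case the summands are bounded by $C/N$ and the variance is at most $C\delta^2/N$. By (T), each supremum is at most $C\rho$ with probability $1-e^{-y}$.

For $f=f_h$ with $h\in F$, write
$$\Delta(f,g)=\langle\widehat T_0f,W_1g\rangle+\langle W_0f,Tg\rangle .$$
Apply the first bound in (5) conditionally on fold 0, apply the second directly, and take a union bound over $F$. This gives $|\Delta(f,g)|\le C\rho$ for all such $f$ and all $g\in G$. Symmetrically, $|\Delta(g,f)|\le C\rho$.

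Next, $\|\widehat T_vg\|^2\le3\|g\|_N^2$ and $\|Tg\|\le\delta$. The third bound in (5) therefore gives $|\Delta(g,g')|\le C\rho$ on $G\times G$.

Finally, write each element of $\mathcal H$ as a net point plus an element of $G$, and expand $\Delta$ bilinearly. Moving to the net changes $\sqrt L$ by at most $\delta\le\sqrt\rho$, so the claim follows.

*Step 3: the second entry.* Fix $u$ with $\|u\|=1$, and let $Z_u=\sup_h\langle u,W_vf_h\rangle$. The part involving $Y$ is centered and does not depend on $h$.

Symmetrize and use (R) with $m_i=\lceil u_{A_i}^2\rceil$, whose sum over the fold is at most $2N$. This gives $\mathbb EZ_u\le C\mathfrak R_N$. By McDiarmid's inequality, $Z_u\le C(\mathfrak R_N+\sqrt{y'/N})$ with probability $1-e^{-y'}$.

Take $y'=x+K\log5$ and a $1/2$-net of the unit sphere with at most $5^K$ points. We obtain
$$\sup_h\|W_vf_h\|^2\le C(\mathfrak R_N^2+1/n+x/N).$$
Cauchy–Schwarz in (4) finishes the proof. ∎

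### A.4 Weak and strong norm bounds

Lemma 2 and the AM–GM inequality give
$$|2\widehat R(h)-L(h)|\le\tfrac12L(h)+C\rho\quad\text{for all }h\in\mathcal H. \tag{6}$$
This proves (a) for approximate minimizers.

For stationary points we argue in the spirit of Loh and Wainwright (2015). Stationarity toward $h$ implies
$$2\widehat R(\widehat h)\le\tfrac12\langle\widehat T_0f_{\widehat h},\widehat T_1f_h\rangle+\tfrac12\langle\widehat T_0f_h,\widehat T_1f_{\widehat h}\rangle+2\lambda+\eta .$$
By Lemma 2,
$$L(\widehat h)\le\sqrt{L(\widehat h)L(h)}+C\sqrt\rho\,\Big(\sqrt{L(\widehat h)}+\sqrt{L(h)}\Big)+C\rho+2\lambda+\eta,$$
and AM–GM again gives (a).

For (b), both $L(\widehat h)$ and $L(h_\lambda)$ are at most $C\lambda$. The Rademacher average of $\mathcal H$ is at most
$$\min\big\{\mathfrak R_N,\ \omega_N(\delta)+\sqrt{2\log|F|/N}\big\}\le C\sqrt\rho .$$
Contraction and McDiarmid's inequality then give $\sup_h|\|h\|_N^2-\|h\|^2|\le C\sqrt\rho$ with probability $1-2e^{-x}$.

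Let $J(h)=\frac12L(h)+\lambda\|h\|^2$. Strong convexity, optimality of $\widehat h$ and Lemma 2 yield
$$\lambda\|\widehat h-h_\lambda\|^2\le J(\widehat h)-J(h_\lambda)\le C(\sqrt{\lambda\rho}+\rho+\lambda\sqrt\rho)\le C\sqrt{\lambda\rho}.\qquad∎$$

## B Proof of Theorem 2

### B.1 Comparison of norms

The next lemma is a form of Theorem 11.2 of Györfi et al. (2002) for non-identically distributed data.

**Lemma 3.** *Let $Z_1,\dots,Z_l$ be independent, with empirical norm $\|\cdot\|_l$, and let $Z'_1,\dots,Z'_l$ be an independent copy. Suppose that, in the pooled empirical norm, $\mathcal G$ can always be $\delta$-covered by at most $e^E$ functions bounded by 7. Then*
$$\mathbb E\sup_{g\in\mathcal G}\big\{\mathbb E\|g\|_l^2-12\|g\|_l^2\big\}\le24\delta^2+CE/l .$$

*Proof.* By Jensen's inequality, replace $\mathbb E\|g\|_l^2$ by $\|g\|_{l'}^2$, the squared empirical norm of the copy. Condition on the unordered pairs $\{Z_i,Z_i'\}$, and let $\bar g$ be the cover element nearest to $g$. Then
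$$\|g\|_{l'}^2-12\|g\|_l^2\le2(\|\bar g\|_{l'}^2-3\|\bar g\|_l^2)+24\delta^2 .$$

Let $a,b\in[0,49]$ be the values of $\bar g^2$ on pair $i$. That pair contributes $-(a+b)\pm2(a-b)$ to $l(\|\bar g\|_{l'}^2-3\|\bar g\|_l^2)$, with an independent uniform sign. At $t=1/98$, the moment generating function of this contribution is at most $\exp\{-t(a+b)+2t^2(a-b)^2\}\le1$. So the expected maximum of the sum over the cover is at most $98E$. ∎

### B.2 The oracle inequality

Let $n\ge3$ and condition on the pilot. For $h\in F_m$, put $h^\circ=h+\mathbb E[Y-h(S)]$. These functions are bounded by 4, and centering does not increase distances. By Dudley's bound, their Gaussian width is at most $C\int_0^2\sqrt{\mathcal E(t\vee\delta^{(m)})}\,dt$.

Apply Lemma 2 to each of these finite classes, with $\delta=0$ and with $x+m$ in place of $x$. The resulting $\rho$ is at most $C(\rho_m+x\rho_0)$.

Let $e_0$, $e_1$ and $\bar e$ be the means of $f_{h^\circ}$ over fold 0, fold 1 and the whole main sample. Then $\widetilde h=h^\circ-\bar e$, and
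$$L(\widetilde h)=L(h^\circ)+\bar e^2,\qquad2\widehat R(\widetilde h)=2\widehat R(h^\circ)-\bar e(e_0+e_1)+\bar e^2 .$$
By (3) and a union bound, the three squared means are at most $C(\rho_m+x\rho_0)$. Hence, by (6), with probability $1-Ce^{-x}$ and for all $m$ and $h\in F_m$,
$$|2\widehat R(\widetilde h)-L(\widetilde h)|\le\tfrac12L(\widetilde h)+C_1(\rho_m+x\rho_0).$$
This fixes $C_1$.

By definition of the estimator, $L(\widehat h)\le3L(h^\circ)+C(\rho_m+x\rho_0)$ for all such $m$ and $h$. Moreover,
$$L(h^\circ)=\operatorname{Var}\big(T(h-h_0)(A)\big)\le\tau^2\|h-h_0\|^2 .$$

Choose $h\in F_m$ nearest to $h_0$ on the pilot, which has at least $N/5$ units. Lemma 3 gives $\mathbb E\|h-h_0\|^2\le C\{(\delta^{(m)})^2+\rho_m\}$. Integrating over $x$,
$$\mathbb EL(\widehat h)\le C\{\tau^2(\delta^{(m)})^2+\rho_m\}\quad\text{for every }m. \tag{7}$$

If $\operatorname{pen}(\delta)>1$, the claimed bound at $\delta$ is trivial. Otherwise take the least $m$ with $\rho_m\ge\operatorname{pen}(\delta)$. Then $\rho_m\le2\operatorname{pen}(\delta)$ and $\delta^{(m)}\le2\delta+2/N$, which proves the theorem for $n\ge3$.

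### B.3 Two units per cell

Let $B_a$ indicate that cell $a$ is reserved. Except with probability $Ce^{-cK}\le C\rho_0$, the pilot is nonempty and at least $K/4$ cells are unreserved.

Lemma 3, applied to the functions $B(h-h_0)(S)$, gives the same bound on $\mathbb E\|h-h_0\|^2$. A variance over the unreserved cells is at most four times the variance over all cells. So Section B.2, with centering over the unreserved cells, proves (7) for the loss on those cells.

To pass to all cells, apply Lemma 3 to $Z_a=(a,B_a)$ and the functions
$$(1-B)\,T(h+t-h_0)(a),\qquad h\in\mathcal H,\ |t|\le3.$$
By Definition 1, a population $\delta^{(m)}$-net and a grid of intercepts cover this class at radius $\tau\delta^{(m)}+1/N$. The cover has log-size at most $\mathcal E(\delta^{(m)})+C\log N$. Since $N=2K$, we have $\log N/K\le C\rho_0$, and (7) follows. ∎

## C Lower bounds

### C.1 Independent switches within a class

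Say that $\mathcal H$ has *$k$ switches at scale $\epsilon$ with tolerance $\gamma$* if the following exist:

- distinct points $s_j^\pm$, $j\in[k]$;
- functions $r,\phi$ on these points, with $|r|\le1$, $\phi(s_j^+)\ge\epsilon$ and $\phi(s_j^-)\le-\epsilon$;
- for each $\sigma\in\{\pm1\}^k$, some $h_\sigma\in\mathcal H$ with $|h_\sigma-r-\sigma_j\phi|\le\gamma$ on $\{s_j^\pm\}$ for all $j$.

Assumption 1 supplies one switch at scale $\kappa$ with tolerance 0.

**Lemma 4.** *Let $1\le d\le d_\epsilon$ be finite. A convex class has $\lfloor d/2\rfloor$ switches at scale $\epsilon$ with tolerance 0. For $0<\gamma\le\epsilon/2$, any class has $\lfloor\lfloor d/\ell\rfloor/(2\ell)\rfloor$ switches at scale $\epsilon/2$ with tolerance $\gamma$, where $\ell=\log_2(12d/\gamma^2)$.*

*Proof.* Restrict the $2^d$ shattering functions to the $d$ points. After subtracting the levels, their convex hull has support function at least $\epsilon\|\cdot\|_1$. It therefore contains $[-\epsilon,\epsilon]^d$. Pairing coordinates proves the first claim.

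For the second claim we use the counting argument of Alon et al. (1997). Round values to within $\gamma$ on a grid of at most $2/\gamma$ points in $[-1,1]$. Any two of the resulting $2^d$ vectors differ by at least $\epsilon$ in some coordinate.

A *box* is a set of coordinates, possibly empty, with two grid values at least $\epsilon$ apart for each. A set of vectors *realizes* the box if every combination of these values occurs. We claim that any subset $\mathcal V$ of at least $2^{\ell m}$ of our vectors realizes at least $2^m$ boxes. This is clear for $m=0$.

For $m\ge1$, form at least $|\mathcal V|/3$ disjoint pairs. By pigeonhole, at least $2^{-\ell}|\mathcal V|$ pairs are separated by the same coordinate and the same two values. The two subsets taking these values each realize $2^{m-1}$ boxes, none involving that coordinate. Each box realized by both subsets yields one more box, obtained by adding that coordinate. This proves the claim.

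At most $2^{\ell k'}$ boxes have at most $k'$ coordinates. So some realized box has at least $\lfloor d/\ell\rfloor/\ell$ coordinates. Pair them. ∎

### C.2 Two first-stage designs

**Lemma 5.** *Suppose $\mathcal H$ has $k$ switches, $1\le k\le K$, at scale $\epsilon\le1/2$ with tolerance $\gamma\le\tau\epsilon/(20N)$. Then*
$$M_\tau\ge c\min\{\tau^2\epsilon^2,\ k/N\}.$$
*If also $k\log^2(ek)\le K$, then*
$$M_\tau\ge c\min\{\tau^2\epsilon^2,\ \epsilon\sqrt{Kk}/N\}.$$

*Proof.* Let $\nu$ be uniform on the labels $z=(j,\xi)\in[k]\times\{\pm1\}$. Given $\epsilon'\le\epsilon$, let $Q_z$ be the law on $\{s_j^\pm\}$ under which $\phi$ has mean $\xi\epsilon'$.

A design assigns a law $\pi_a$ on labels to each cell. Under $\sigma$, a unit in cell $a$ draws $Z\sim\pi_a$ and $S\sim Q_Z$. Its outcome is $Y=r(S)+V$, where $V$ is an independent sign with mean $T(h_\sigma-r)(a)$. Then $h_\sigma$ solves (1) and $|Y|\le2$. By conditional Jensen, it suffices to check the strength constraint for functions of $Z$.

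In the *ideal* model, the mean of $V$ is instead $\epsilon'\mathbb E_{\pi_a}[\xi\sigma_j]$. This changes the law of the data by at most $N\gamma/2\le1/80$ in total variation. For signs with means $\mu,\mu'\in[-\frac12,\frac12]$, the KL divergence is at most $\frac43(\mu-\mu')^2$.

In both designs below, flipping one $\sigma_j$ has ideal KL divergence at most $1/2$. Pinsker's inequality and Assouad's argument then give, for uniform $\sigma$ and any estimator $\widehat\sigma$,
$$\mathbb E\,\mathrm{err}\ge\tfrac15,\qquad\text{where }\mathrm{err}=k^{-1}\#\{j:\widehat\sigma_j\ne\sigma_j\}. \tag{8}$$

*First design: a known first stage.* Let $j_a$ cycle through $[k]$, so that each value is used by between $K/(2k)$ and $2K/k$ cells. Set
$$\alpha=\tau/3,\qquad\pi_a=(1-\alpha)\nu+\alpha\delta_{(j_a,+)},\qquad\epsilon'=\min\{\epsilon,\sqrt{k/(4N\tau^2)}\}.$$
The law of $(j_A,+)$ is at most $4\nu$, and the law of $Z$ is at least $\frac23\nu$. So the squared strength is at most $6\alpha^2\le\tau^2$.

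The divergence for one flip is at most $\frac43\cdot\frac{2N}k\cdot4\alpha^2\epsilon'^2\le\frac12$. Let $\widehat\sigma_j$ be the sign of $T(\widehat h-r)$ on the cells with $j_a=j$. Then $L(\widehat h)\ge\frac12(\alpha\epsilon'-\gamma)^2\,\mathrm{err}$, and $\gamma\le\alpha\epsilon'/2$. The first bound follows from (8).

*Second design: a hidden first stage.* Let $C_0$ be a large constant. If $K<C_0$, the first bound implies the second. Otherwise, reduce $k$ by a constant factor so that $C_0k\log^2(ek)\le K$. Set
$$\epsilon'=\epsilon,\qquad b=\big\lceil\max\{3/\tau^2,\ 4\epsilon N/\sqrt{Kk}\}\big\rceil .$$
Give each cell $b$ slots, holding labels $(j_{al},\xi_{al})$ drawn independently from $\nu$. Let $\pi_a$ be their empirical law, so each unit picks a slot uniformly. Unvisited slots will hide their signs, as in the mixture bounds of Ingster and Suslina (2003).

We first check the strength. The functional $g\mapsto\pi_ag$ has second moment
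$$q(g)=(\nu g)^2+\operatorname{Var}_\nu(g)/b .$$
In $q$-orthonormal coordinates it is an isotropic vector $y_a\in\mathbb R^{2k}$, with $|y_a|_2^2=1+2kb|\pi_a-\nu|_2^2$. McDiarmid's inequality gives $\mathbb P(\sqrt b\,|\pi_a-\nu|_2>1+t)\le e^{-t^2}$. Hence $\mathbb E\max_a|y_a|_2^2\le Ck\log(eK)$.

For independent isotropic vectors, Rudelson's inequality (Vershynin, 2012, Theorem 5.48) states that
$$\mathbb E\Big\|\frac1K\sum_ay_ay_a^\top-I\Big\|_{\rm op}\le\zeta\vee\zeta^2,\qquad\zeta^2=\frac{C\log(2k)}K\,\mathbb E\max_a|y_a|_2^2 .$$
Combine this with Markov's inequality and a Chernoff bound on the label counts. For large $C_0$, with probability at least $9/10$,
$$\tfrac12q(g)\le\frac1K\sum_a(\pi_ag)^2\le\tfrac32q(g)\ \text{ for all }g,\qquad\frac1K\sum_a\pi_a\ge\frac\nu2 . \tag{9}$$
Applying (9) to $g-\nu g$ shows that the squared strength is at most $3/b\le\tau^2$.

Next we bound the divergence, averaging over all designs. Reveal the following:

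- every $j_{al}$, the slot visited by each unit, and all values of $S$;
- $\xi_{al}$ for visited slots;
- only the product $\xi_{al}\sigma_{j_{al}}$ for unvisited slots.

The law of this information does not depend on $\sigma$. Given it, flipping $\sigma_j$ changes the ideal mean in cell $a$ by $\pm(2\epsilon/b)\sum_l\xi_{al}$, where the sum is over visited slots with $j_{al}=j$. That sum has second moment at most $n/k$. So the divergence is at most
$$\frac43\,N\,\frac{4\epsilon^2n}{kb^2}\le\frac13,$$
and (8) applies.

Let $\widehat\sigma_j$ be the sign of $Q_{(j,+)}(\widehat h-r)$, and put $g(z)=Q_z(\widehat h-h_\sigma)$. A wrong sign forces $|g(j,+)|\ge\epsilon/2$. On the event (9), therefore,
$$L(\widehat h)\ge\frac{\nu(g^2)}{2b}\ge\frac{\epsilon^2}{16b}\,\mathrm{err}.$$
Since $\mathrm{err}\le1$, discarding the designs that violate (9) removes at most $1/10$ from (8). The remaining laws lie in $\mathcal P_\tau$. Thus $M_\tau\ge\epsilon^2/(160b)$, which is the second bound. ∎

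### C.3 Estimators confined to the class

**Lemma 6.** $M^{\rm prop}\ge c\,\mathfrak R_N^2-C\log N/N$.

*Proof.* Let $m=32N$, so that $\Gamma_m\ge4\Gamma_N$ by (R). Choose points $s_1,\dots,s_m$ and functions $h_\sigma\in\mathcal H$ with $\mathbb E\sum_i\sigma_ih_\sigma(s_i)\ge4\Gamma_N-1$. Fix any point $s_0$.

Split the cells into groups $\xi=\pm1$, each with at least $K/3$ cells. A unit in group $\xi$ draws $i$ uniformly from $[m]$. It has $S=s_i$ if $\sigma_i=\xi$, and $S=s_0$ otherwise. Its outcome is an independent sign whose mean is the group mean of $h_\sigma(S)$.

For $g=h_\sigma-\widehat h$, the two group means of $g$ differ by
$$U=\frac1m\sum_i\sigma_i\{g(s_i)-g(s_0)\},$$
and $L(\widehat h)\ge U^2/6$. Intercepts cancel in $U$, so we may compute it with $\widehat h\in\mathcal H$. The $s_0$ term contributes at most $2/\sqrt m$ in expectation.

The set $I$ of drawn indices is independent of $\sigma$ and has at most $N$ elements. Hence $\mathbb E\sum_{i\in I}\sigma_i\widehat h(s_i)\le\Gamma_N$.

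Represent each group's outcomes by their count of $+1$'s and an independent uniform permutation. Condition on the drawn indices, their signs, both permutations and the estimator's random seed. Then $\widehat h$ belongs to a fixed list of at most $(N+1)^2$ functions, while the undrawn signs remain uniform. Therefore
$$\mathbb E\sum_{i\notin I}\sigma_i\widehat h(s_i)\le2\sqrt{m\log(N+1)} .$$

Altogether, $\mathbb EU\ge\frac3{32}\mathfrak R_N-C\sqrt{\log N/N}$. Jensen's inequality finishes the proof. ∎

## D Proofs of the minimax results

Lemma 5, applied to the switch from Assumption 1, gives (2). We also use Theorem 1 of Mendelson and Vershynin (2003): for a universal $c_1\le1/2$,
$$\mathcal E(t)\le C\,d_{c_1t}\log(4/t),\qquad0<t\le2 . \tag{10}$$

**Proof of Theorem 3.** For the upper bound we may assume $\Psi_\tau<1/n$. Then $d_\epsilon+\epsilon\sqrt{Kd_\epsilon}\le N\Psi_\tau$ whenever $\tau^2\epsilon^2>\Psi_\tau$.

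Let $\delta=2\sqrt{\Psi_\tau}/(c_1\tau)\ge N^{-1/2}$. If $\delta\ge2$, apply Theorem 2 at radius 2. Otherwise (10) gives, for $t\in[\delta,2]$,
$$\mathcal E(t)\le C\log N\cdot\min\Big\{N\Psi_\tau,\ \frac{N^2\Psi_\tau^2}{Kt^2}\Big\}.$$
So $\operatorname{pen}(\delta)\le C\Psi_\tau\log^{3/2}N$, and Theorem 2 applies.

For the lower bound, (2) gives $M_\tau\ge c\kappa^2\sqrt K/N$. Fix $\epsilon$ and put $d=d_\epsilon\wedge K$. The term of $\Psi_\tau$ at scale $\epsilon$ is at most
$$\psi=\min\{\tau^2\epsilon^2,\ (d+\epsilon\sqrt{Kd})/N\}.$$

Let $k=\lfloor c_2d/\log^2N\rfloor$, with $c_2$ small. If $k=0$ or $\tau^2\epsilon^2<1/N$, then $\psi\le C\log^2N\cdot\sqrt K/N$, and (2) suffices.

Otherwise use Lemma 4 with $\gamma=\tau\epsilon/(40N)$, for which $\ell\le C\log N$. It supplies $k$ switches at scale $\epsilon/2$, and $k\log^2(ek)\le K$. The two parts of Lemma 5 give $M_\tau\ge c\psi/\log^2N$. Since $\Psi_\tau\le2/n$, truncating $M_\tau$ at $1/n$ preserves the lower bound. ∎

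**Proof of Theorem 4.** For the upper bound, use the sieved npJIVE if $\Psi_1<1/n$. Otherwise use npJIVE with $\lambda=0$ and $\eta=1/N$. Its risk is at most $C(1/n+\mathfrak R_N^2)$, by Theorem 1 integrated over $x$.

For the lower bound, $M^{\rm prop}\ge M_1$ gives the first term. Lemma 6, together with $M^{\rm prop}\ge c\kappa^2/N$, gives the second. ∎

**Proof of Corollary 1.** Assumption 1 holds because $d_\epsilon\ge2$ for small $\epsilon$. Note that $N_\tau=\min\{N\tau^2,N^2\tau^4/K\}\ge1$, and let $\delta=N_\tau^{-1/(2+p)}$. Then
$$\delta^{-p}/N\le\tau^2\delta^2,\qquad\delta^{1-p/2}\sqrt K/N\le\tau^2\delta^2 .$$
Theorem 2 therefore gives $M_\tau\lesssim\sqrt K/N+\tau^2\delta^2$.

For the lower bound, Lemma 4 gives $k=\lceil\delta^{-p}\rceil$ switches at a scale of order $\delta$, with tolerance 0.

- If $n\tau^2\ge1$, the first part of Lemma 5, with $k\wedge K$ switches, gives $M_\tau\gtrsim\tau^2\delta^2\wedge n^{-1}$.
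- If $n\tau^2<1$, then $N_\tau\le K$, so $k\le\lceil K^{p/(2+p)}\rceil$. For $K$ above a constant depending on $p$, the second part gives $M_\tau\gtrsim\tau^2\delta^2$. For smaller $K$, we have $\tau^2\lesssim\sqrt K/N$ and (2) suffices.

Together with (2), this proves the first display.

By Dudley's bound, $\mathfrak R_N\lesssim N^{-1/2}+N^{-1/p}$. Shattering $N$ points gives $\mathfrak R_N\gtrsim N^{-1/p}$. The upper bound on $M^{\rm prop}$ is the better of Theorem 2 and $C(1/n+\mathfrak R_N^2)$. The lower bound follows from the first display at $\tau=1$ and, when $p>2$, Lemma 6. When $p<2$, the term $N^{-2/p}$ is negligible, so $M_1\asymp M^{\rm prop}$.

It remains to treat npJIVE itself for $p<2$. Take $\delta=N^{-1/(2+p)}$ and write $\omega=\omega_N(\delta)$. A smallest net has $\log|F|\lesssim N\delta^2$ and $w(F)\lesssim1$. By contraction, the expected squared empirical radius of the localized class is at most $\delta^2+C\omega$. The inequalities of Dudley and Jensen then give
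$$\omega\lesssim N^{-1/2}(\delta^2+\omega)^{1/2-p/4}.$$
Hence $\omega\lesssim\delta^2$, and Theorem 1 gives the stated rate. ∎

**Proof of Corollary 2.** Necessity of $n\tau^2\sqrt K=N\tau^2/\sqrt K\to\infty$ follows from (2).

For sufficiency, fix $\delta>0$. By (10), $\operatorname{pen}(\delta)=O(\sqrt K/N)=o(\tau^2)$. Theorem 2 gives $\limsup M_\tau/\tau^2\le C\delta^2$, and $\delta$ is arbitrary.

If $d_\epsilon=\infty$, Lemma 4 supplies $K$ switches at scale $\epsilon/2$ with any positive tolerance. Lemma 5 then gives $M_\tau\ge c\min\{\tau^2\epsilon^2,1/n\}$. ∎
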